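# Robust virtual labels for learning from partial labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Proper losses for partial labels can be built by replacing the unobserved class with a virtual label computed from a mixing matrix. If the matrix is slightly wrong, the posterior estimates can be worse, by a factor of order $\sqrt c$ for $c$ classes, than those obtained from the whole partial label distribution. This paper asks how many components a virtual label needs to close this gap. We prove that $\exp(O(\sqrt c\,\log^7c))$ components suffice for every mixing matrix, regardless of the number of partial labels, and that $\exp(\Omega(\sqrt c))$ are necessary when wrong candidates are drawn independently. More generally, the worst-case price of using $m$ components is $1+\sqrt c/\log m$, up to a power of $\log c$. The proof rests on a decomposition of arbitrary real low-rank matrices into rectangles on which their entries are not spiky.

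## 1 Introduction

In a partially labelled data set, each instance comes with a set of candidate classes, related to the true class through a mixing matrix. Cid-Sueiro [1] showed that posterior class probabilities can be estimated from such data by inserting a *virtual label* into Savage's representation of a proper loss. Later work studied the consistency [2], statistical cost [3] and boundedness [4] of these losses, and their relation to forward correction [5].

The mixing matrix is seldom known exactly. Sec. 5 of [1] observes that the error caused by a wrong matrix is the same for all strictly proper losses built on a given virtual label. Thus, within this construction, only a better virtual label can reduce the error. The usual virtual label has one component for each of the $c$ classes. At the other extreme, one component for each partial label preserves all the information, but this may take $2^c$ components, an option that [1] discards as infeasible. We ask what can be achieved in between.

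General tools give partial answers. The Kadec–Snobar theorem [6] yields $c$ components whose error is within a factor $O(\sqrt c)$ of the optimum. Minimum distance estimation over a net [7] achieves a constant factor with $\exp(O(c))$ components. Polytope approximation [8] interpolates between them, with a factor $\sqrt{c/\log m}$, up to a logarithm, for $m$ components. To our knowledge, no subexponential number of components was known to achieve a constant factor for all mixing matrices.

In this paper we show that the correct factor is $1+\sqrt c/\log m$, up to a power of $\log c$. The lower bound is a short consequence of Pisier's inequality [9] [10]. The upper bound is our main contribution. For independent signs, its forerunner is Bourgain's example showing that Pisier's inequality is sharp [11]. A general mixing matrix offers no independence, and a few rare labels may dominate all second moments. We overcome this by cutting any real matrix of rank $c$ into about $\exp(\sqrt c)$ rectangles on which, with negligible exceptions, the $L_1$ and $L_2$ norms are comparable up to logarithms.

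This decomposition is in the spirit of the square-root bounds known for Boolean matrices [12], for sparse nonnegative matrices [13] and for reweighted distributions [14], but we do not derive it from them. The idea of spending information to control a covariance comes from measure decompositions such as [15]. We also use the optimality condition for maximum likelihood mixtures [16] and a sampling argument of the kind used in [17].

Sec. 2 formulates the problem, and Sec. 3 states the main result and reduces it to a geometric one, which is proved in Sec. 4. Sec. 5 gives the lower bound, and Sec. 6 concludes.

## 2 Formulation

### 2.1 Notation

There are $c\ge3$ classes and $d$ possible partial labels. No relation between $c$ and $d$ is assumed. The probability simplex in $\mathbb R^n$ is $\mathcal P_n$, and $\mathbb 1$ is an all-ones vector. A mixing matrix is a $d\times c$ matrix with columns in $\mathcal P_d$. Under mixing matrix $\mathbf M$, posterior $\boldsymbol\eta\in\mathcal P_c$ produces the label distribution $\mathbf M\boldsymbol\eta$.

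An unmarked norm $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual norms, and for a scalar random variable, $\|A\|_p=(\mathbb E|A|^p)^{1/p}$. The positive part $(\cdot)_+$ of a symmetric matrix is taken on its eigenvalues. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

### 2.2 Virtual labels of arbitrary dimension

A virtual label of dimension $m$ is a matrix $\mathbf Y\in\mathbb R^{m\times d}$. It assigns to partial label $\mathbf z$ the corresponding column $\tilde{\mathbf y}(\mathbf z)$. As in [1], a strictly concave function $h$ with supergradient $\mathbf g$ defines the loss

$$\ell(\mathbf z,\mathbf v)=h(\mathbf v)+\mathbf g(\mathbf v)^{\mathrm T}(\tilde{\mathbf y}(\mathbf z)-\mathbf v),\qquad \mathbf v\in\mathbb R^m. \tag{1}$$

If $\mathbf z$ has distribution $\mathbf p$, the expected loss is minimized at $\mathbf v=\mathbf Y\mathbf p$, for any such $h$. The posterior estimate is $\Gamma(\mathbf Y\mathbf p)$, where the *link* $\Gamma:\mathbb R^m\to\mathbb R^c$ is an arbitrary function.

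### 2.3 Errors in the mixing matrix

The learner knows a nominal matrix $\mathbf M$. The true matrix $\mathbf N$, which may depend on the instance, belongs to the set $\mathcal Q_\varepsilon$ of mixing matrices whose columns are within total variation distance $\varepsilon\in[0,1]$ of those of $\mathbf M$. Given any norm $|\cdot|$ on $\mathbb R^c$, define

$$\operatorname{err}(\mathbf Y,\Gamma,\varepsilon)=\sup_{\mathbf N\in\mathcal Q_\varepsilon,\ \boldsymbol\eta\in\mathcal P_c}|\Gamma(\mathbf Y\mathbf N\boldsymbol\eta)-\boldsymbol\eta|,\qquad E_*(\varepsilon)=\inf_\Gamma\operatorname{err}(\mathbf I_d,\Gamma,\varepsilon).$$

Thus, $E_*(\varepsilon)$ is the smallest error attainable from the whole label distribution. Our question is how large $m$ must be for the error to be comparable to $E_*(\varepsilon)$.

**Example** Let $\mathbf M_0$ be the mixing matrix on labels $\mathbf z\in\{0,1\}^c$ that always includes the true class, and includes each other class independently with probability $1/2$. Apart from allowing the full set, this is the model of [18]. The usual virtual label is $\mathbf s=2\mathbf z-\mathbb 1$, whose mean is $\boldsymbol\eta$. If the annotator marks all classes with probability $\varepsilon$, this mean moves by at least $\varepsilon\sqrt{c-1}$. In contrast, we will see that $E_*(\varepsilon)\le6\varepsilon$ in the Euclidean norm.

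## 3 Virtual labels with nearly optimal error

**Theorem 3.1** *For every mixing matrix $\mathbf M$ and every $m\ge c$, there are a virtual label $\mathbf Y$ of dimension $m$ and a link $\Gamma$ such that, for all $\varepsilon$ and all norms,*

$$\operatorname{err}(\mathbf Y,\Gamma,\varepsilon)\le C\left(1+\frac{\sqrt c\,\log^{13}c}{\log m}\right)E_*(\varepsilon).$$

*If $\log m\ge C\sqrt c\,\log^7c$, the factor multiplying $E_*(\varepsilon)$ can be replaced by $64$.*

If $\mathbf M$ has independent columns, then $E_*(0)=0$, so the posterior is recovered exactly when the nominal matrix is right. The theorem follows by combining Theorems 3.3 and 3.4 below. We first describe which posteriors a virtual label can confuse.

**Lemma 3.2** *Let $\boldsymbol\eta,\boldsymbol\eta'\in\mathcal P_c$, and suppose that $\mathbf Y\mathbf M(\boldsymbol\eta'-\boldsymbol\eta)=\mathbf Y\boldsymbol\nu$, with $\mathbb 1^{\mathrm T}\boldsymbol\nu=0$ and $\|\boldsymbol\nu\|_1\le2\varepsilon$. Then $\operatorname{err}(\mathbf Y,\Gamma,\varepsilon)\ge|\boldsymbol\eta-\boldsymbol\eta'|/2$ for every link.*

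**Proof** Let $\boldsymbol\nu_\pm$ be the positive and negative parts of $\boldsymbol\nu$. They have equal mass, at most $\varepsilon$. Choose $\mathbf q\ge0$ so that $(1-\varepsilon)\boldsymbol\nu_\pm+\mathbf q$ has mass $\varepsilon$. The matrices

$$\mathbf N_\pm=(1-\varepsilon)\mathbf M+((1-\varepsilon)\boldsymbol\nu_\pm+\mathbf q)\mathbb 1^{\mathrm T}$$

belong to $\mathcal Q_\varepsilon$, and $\mathbf Y\mathbf N_+\boldsymbol\eta=\mathbf Y\mathbf N_-\boldsymbol\eta'$. The link gives the same estimate in both cases. ∎

**Definition** For a subspace $\mathcal W\subset\mathbb R^d$, let $\|\mathbf x\|_{\mathcal W}=\max\{\mathbf f^{\mathrm T}\mathbf x:\mathbf f\in\mathcal W,\ \|\mathbf f\|_\infty\le1\}$. For $K\ge1$, we say that $\mathcal W$ is *$K$-norming* for a subspace $\mathcal E$ if $\|\mathbf x\|_1\le K\|\mathbf x\|_{\mathcal W}$ for all $\mathbf x\in\mathcal E$.

The next result is the usual minimum distance argument [7] [19].

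**Theorem 3.3** *If the row space of $\mathbf Y$ is $K$-norming for the column space of $\mathbf M$, there is a link with $\operatorname{err}(\mathbf Y,\Gamma,\varepsilon)\le4K\,E_*(\varepsilon)$ for all $\varepsilon$ and all norms.*

**Proof** Define

$$\omega(\varepsilon)=\max\{|\boldsymbol\eta-\boldsymbol\eta'|:\boldsymbol\eta,\boldsymbol\eta'\in\mathcal P_c,\ \|\mathbf M(\boldsymbol\eta-\boldsymbol\eta')\|_1\le2\varepsilon\}.$$

Lemma 3.2 gives $\omega(\varepsilon)\le2E_*(\varepsilon)$, and convexity of $\mathcal P_c$ gives $\omega(t\varepsilon)\le t\,\omega(\varepsilon)$ for $t\ge1$.

For $\mathbf v\in\mathbf Y\mathcal P_d$, minimize $\|\hat{\mathbf p}-\mathbf M\hat{\boldsymbol\eta}\|_1$ over $\hat{\boldsymbol\eta}\in\mathcal P_c$ and $\hat{\mathbf p}\in\mathcal P_d$ with $\mathbf Y\hat{\mathbf p}=\mathbf v$, and set $\Gamma(\mathbf v)=\hat{\boldsymbol\eta}$. If $\mathbf v=\mathbf Y\mathbf N\boldsymbol\eta$, the minimum is at most $2\varepsilon$. Every $\mathbf f$ in the row space satisfies $\mathbf f^{\mathrm T}\hat{\mathbf p}=\mathbf f^{\mathrm T}\mathbf N\boldsymbol\eta$, so $\mathbf f^{\mathrm T}\mathbf M(\hat{\boldsymbol\eta}-\boldsymbol\eta)\le4\varepsilon\|\mathbf f\|_\infty$. Therefore $\|\mathbf M(\hat{\boldsymbol\eta}-\boldsymbol\eta)\|_1\le4K\varepsilon$, and

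$$|\hat{\boldsymbol\eta}-\boldsymbol\eta|\le\omega(2K\varepsilon)\le4K\,E_*(\varepsilon). \tag{2}$$

∎

**Theorem 3.4** *Let $\mathcal E\subset\mathbb R^d$ have dimension at most $c$, and let $m\ge c$. Then $\mathcal E$ has a $K$-norming space of dimension at most $m$, with $K\le C(1+\sqrt c\,\log^{13}c/\log m)$. If $\log m\ge C\sqrt c\,\log^7c$, one can take $K=16$.*

**Proof** See Sec. 4.3.

## 4 Building norming spaces

We need bounded vectors, all in a space of small dimension, that correlate with each $\mathbf x\in\mathcal E$. We will obtain them by applying polynomial approximations of the sign function to a low-rank matrix. This works at low degree only if the matrix is not dominated by rare large entries, so we first arrange that it is not.

### 4.1 Random vectors that resist conditioning

Let $\mathbf u\in\mathbb R^r$ be a random vector on a finite probability space, with $\mathbb E\,\mathbf u\mathbf u^{\mathrm T}=\mathbf I$. For $n\ge2$, define

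$$\Delta_n(\mathbf u)=\max_{\mathcal C}\ \mathbb E\operatorname{tr}\big(\mathbb E[\mathbf u\mathbf u^{\mathrm T}\mid\mathcal C]-4\mathbf I\big)_+,$$

where $\mathcal C$ ranges over partitions of the space into at most $n$ cells. Splitting according to whether $\|\mathbf u\|^2>4r$ shows that

$$\mathbb E(\|\mathbf u\|^2-4r)_+\le\Delta_n(\mathbf u),\qquad \mathbb E\|\mathbf u-\bar{\mathbf u}\|^2\le2\Delta_n(\mathbf u), \tag{3}$$

where $\bar{\mathbf u}$ equals $\mathbf u$ if $\|\mathbf u\|^2\le8r$, and is zero otherwise.

The key lemma says that, if conditioning cannot concentrate the second moments, then a small perturbation of $\mathbf u$ has controlled fourth moments.

**Lemma 4.1** *Let $k,L\ge1$ and $n=\lceil\exp(kL)\rceil+1$. On an extension of the probability space, there are random vectors $\mathbf b,\mathbf e\in\mathbb R^r$ such that*

*(a) $\mathbb E\,\mathbf b\mathbf b^{\mathrm T}\preceq\mathbf I$ and $\mathbb E\,\mathbf e\mathbf e^{\mathrm T}\preceq\mathbf I$;*

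*(b) $\mathbb E\|\mathbf u-\mathbf b\|^2+\mathbb E\|\mathbf u-\mathbf e\|^2\le C(\Delta_n(\mathbf u)+r/L)$;*

*(c) $\|\mathbb E\,\mathbf e\otimes\mathbf e\otimes\mathbf b\otimes\mathbf b\|^2\le CL^4r^2(1+r/k^2)$.*

**Proof** See the Appendix.

For a standard Gaussian vector, the squared norm of the fourth moment tensor is of order $r^2$. Bound (c) reaches this order at $k=\sqrt r$, which is the origin of the square root in Theorem 3.1.

### 4.2 Flat rectangles

Consider a real matrix $A$ with a probability distribution on its rows and another on its columns. Drawing a row and a column independently makes $A$ a random variable. A *rectangle* $R$ is a set of rows times a set of columns. We write $P(R)$ for its probability and $\|\cdot\|_{p,R}$ for conditional norms.

Fix $\alpha=1/50$. We call $R$ *$T$-flat* if, writing $\sigma=\|A\|_{2,R}$,

- **(F1)** $\|(|A|-T\sigma)_+\|_{2,R}\le\alpha\sigma$, and
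- **(F2)** there are vectors $\mathbf y,\mathbf y'\in\mathbb R^c$, depending on the row and on the column respectively, with $\|\mathbf y\|\|\mathbf y'\|\le12\sqrt c\,\sigma$ on $R$ and $\|A-\mathbf y^{\mathrm T}\mathbf y'\|_{2,R}\le\alpha\sigma$.

**Theorem 4.2** *Let $A$ have rank at most $c$, let $1\le k\le\sqrt c$, and let $T=C\sqrt c\,\log^6c/k$, with $C$ large enough. There is a partition into at most $\exp(Ck\log^6c)$ rectangles such that*

$$\sum_{R\text{ not }T\text{-flat}}P(R)\,\|A\|_{2,R}\le\frac{\|A\|_2}{2c}. \tag{4}$$

**Proof** Let $L=C_1\log^2c$, with $C_1$ a large constant, and let $n$ be as in Lemma 4.1. We show that any rectangle either is flat or can be split so as to decrease a potential.

Work conditionally on the rectangle. If $A=0$ it is flat, so we normalize to $\|A\|_2=1$. Take a singular value decomposition $A=\sum_i\sigma_iu_iu'_i$, where the $u_i$ are orthonormal functions of the row and the $u'_i$ are orthonormal functions of the column.

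For $0\le l<l_0=\lceil\log_2(cL)\rceil$, let $t_l=2^{-l}$, and let *level* $l$ consist of the $r_l$ indices with $t_l/2<\sigma_i^2\le t_l$. Empty levels are ignored. Level $l$ contributes $A_l=\mathbf u_l^{\mathrm T}\mathbf D_l\mathbf u'_l$ to $A$, with $\mathbf D_l$ diagonal, and $t_lr_l\le2$. The remaining indices contribute a term with squared $L_2$ norm at most $1/L$.

*Case 1: $t_l\Delta_n(\mathbf u_l)\le1/L$ and $t_l\Delta_n(\mathbf u'_l)\le1/L$ for every $l$.* We show that the rectangle is flat. Fix a level and apply Lemma 4.1 independently on the two sides. Put $A^e=\mathbf e^{\mathrm T}\mathbf D_l\mathbf e'$ and $A^b=\mathbf b^{\mathrm T}\mathbf D_l\mathbf b'$. Since

$$A_l-A^e=(\mathbf u_l-\mathbf e)^{\mathrm T}\mathbf D_l\mathbf u'_l+\mathbf e^{\mathrm T}\mathbf D_l(\mathbf u'_l-\mathbf e'),$$

independence, (a) and (b) give $\|A_l-A^e\|_2^2\le C/L$. The same holds for $A^b$. By independence, Cauchy–Schwarz and (c),

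$$\mathbb E(A^eA^b)^2=\big\langle\mathbb E\,\mathbf e\otimes\mathbf e\otimes\mathbf b\otimes\mathbf b,\ \mathbf D_l^{\otimes4}\,\mathbb E\,\mathbf e'\otimes\mathbf e'\otimes\mathbf b'\otimes\mathbf b'\big\rangle\le CL^4c/k^2.$$

Let $G=\min(|A^e|,|A^b|)$ and $H=L^{5/2}\sqrt c/k$. Then $(G-H)_+\le G^2/H\le|A^eA^b|/H$, whose squared $L_2$ norm is at most $C/L$. Since $|A_l|\le G+|A_l-A^e|+|A_l-A^b|$, we get $\|(|A_l|-H)_+\|_2\le C/\sqrt L$. Summing over the levels,

$$\|(|A|-l_0H)_+\|_2\le Cl_0/\sqrt L.$$

The right side is at most $\alpha$ if $C_1$ is large, and $l_0H\le T$. This proves (F1).

For (F2), concatenate the vectors $\mathbf D_l^{1/2}\bar{\mathbf u}_l$ to form $\mathbf y$, and form $\mathbf y'$ likewise. Their squared norms are at most $8\sum_l\sqrt{t_l}\,r_l\le8\sqrt2\sum_i\sigma_i\le12\sqrt c$. By (3) and the computation used for $A^e$, we have $\|A-\mathbf y^{\mathrm T}\mathbf y'\|_2\le Cl_0/\sqrt L\le\alpha$.

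*Case 2: some level $l$ violates the condition,* say on the rows. Split the rows into at most $n$ cells attaining $\Delta_n(\mathbf u_l)$. Let $\beta=1/(2\log c)$, $\gamma=1-\beta$, and define the potential of a rectangle by

$$\Psi=\Big(\sum_i\sigma_i^{2\gamma}\Big)^{1/(2\gamma)}.$$

Hölder's inequality gives $\|A\|_2\le\Psi\le2\|A\|_2$.

On a cell, the squared singular values are the eigenvalues of $\mathbf D\boldsymbol\Sigma\mathbf D$. Here $\mathbf D=\operatorname{diag}(\sigma_i)$, and $\boldsymbol\Sigma$ is the conditional second moment matrix of $(u_i)$, so $\mathbb E\boldsymbol\Sigma=\mathbf I$. Since $\phi(x)=x^\gamma$ is concave, $\operatorname{tr}\phi(\mathbf D\boldsymbol\Sigma\mathbf D)$ is at most the sum of the corresponding traces over the diagonal blocks, given by the levels and the remainder. By Jensen's inequality, the expectation of each block's trace is at most its value before the split.

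For the block $\mathbf X=\mathbf D_l\boldsymbol\Sigma_l\mathbf D_l$ of the violating level, we quantify the decrease. Write $t=t_l\le1$. For $0<y\le t$ and $x\ge0$,

$$\phi(y)+\phi'(y)(x-y)-\phi(x)\ge(\phi'(t)-\phi'(2t))(x-2t)_+\ge\kappa\beta(x-2t)_+.$$

Apply this to each pair of eigenvalues $x$ of $\mathbf X$ and $y$ of $\mathbf D_l^2$, weight by the squared inner product of their eigenvectors, and sum. The ordered eigenvalues of $\mathbf X$ are at least $t/2$ times those of $\boldsymbol\Sigma_l$, so

$$\operatorname{tr}\big[\phi(\mathbf D_l^2)+\phi'(\mathbf D_l^2)(\mathbf X-\mathbf D_l^2)-\phi(\mathbf X)\big]\ge\kappa\beta t\operatorname{tr}(\boldsymbol\Sigma_l-4\mathbf I)_+.$$

The middle term has mean zero. Hence the split decreases $\Psi^{2\gamma}$ by at least $\kappa\beta/L$ on average. Since $\Psi^{2\gamma}\le4$ and $1\le2\gamma\le2$, Jensen's inequality gives

$$\mathbb E\,\Psi(\text{cell})\le(1-\kappa/\log^3c)\,\Psi.$$

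Finally, start from the whole matrix and, in each round, split all rectangles that fall in Case 2. The sum of $P(R)\Psi(R)$ over such rectangles contracts by the above factor in each round. After $C\log^4c$ rounds, (4) holds, and there are at most $n^{C\log^4c}\le\exp(Ck\log^6c)$ rectangles. ∎

### 4.3 From rectangles to virtual labels

For odd $j$, the function $\varphi(x)=(\sin(j\arcsin x)/(jx))^2$ is an even polynomial of degree $2j-2$. On $[0,1]$ it is at most $\min(1,(jx)^{-2})$, and on $[0,1/j]$ it is at least $4/\pi^2$. Consequently, $P_j(x)=\int_0^x\varphi\big/\int_0^1\varphi$ is an odd polynomial of degree less than $2j$ such that, on $[0,1]$,

$$\tfrac15\min(1,jx)\le P_j(x)\le\min(1,3jx),\qquad xP_j(x)\ge x-3/j. \tag{5}$$

Applying $P_j$ entrywise to a matrix of rank at most $c$ gives a matrix of rank at most $(c+1)^{2j}$.

**Lemma 4.3** *Let $A$ have rank at most $c$ and $\|A\|_2\le c\|A\|_1$. There is a matrix $F$ with entries in $[-1,1]$, rank at most $m_0$ and $\mathbb E\,FA\ge\|A\|_1/K_0$, for each of the following choices:*

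*(i) $K_0=C\sqrt c\,\log^6c/k$ and $\log m_0=Ck\log^6c$, for any odd $k\le\sqrt c$;*

*(ii) $K_0=4$ and $\log m_0=C\sqrt c\,\log^7c$.*

**Proof** Apply Theorem 4.2, and set $F=0$ on the rectangles that are not flat. By (4), they carry at most half of $\|A\|_1$. We define $F$ separately on each flat rectangle, so its rank is at most the sum of the ranks of the pieces. Work conditionally on a flat rectangle with $A\ne0$, normalized so that $\|A\|_2=1$.

(i) Let $A'=\mathbf y^{\mathrm T}\mathbf y'$ be given by (F2). Since $|A'|\le12\sqrt c\le kT$, we can put $F=P_k(A'/(kT))$. Flatness gives $\|\min(|A'|,T)\|_2\ge1-2\alpha$. By (5),

$$\mathbb E\,FA\ge\mathbb E\,FA'-\alpha\|F\|_2\ge\frac{(1-2\alpha)^2}{5T}-\frac{3\alpha(1+\alpha)}{T}\ge\frac1{10T}\ge\frac{\|A\|_1}{10T}.$$

(ii) Take the largest odd $k\le\sqrt c$, so that $T\le C\log^6c$. By (F1),

$$\|A\|_1\ge\mathbb E\min(|A|,T)^2/T\ge1/(2T).$$

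The singular value decomposition gives an exact factorization $A=\mathbf y^{\mathrm T}\mathbf y'$ with $\mathbb E\|\mathbf y\|^2=\mathbb E\|\mathbf y'\|^2=\sum_i\sigma_i\le\sqrt c$. Let $j$ be the least odd integer above $12\sqrt c\,T$. Put $F=P_j(A/(\|\mathbf y\|\|\mathbf y'\|))$, with $F=0$ if the denominator vanishes. By (5), $\mathbb E\,FA\ge\|A\|_1-3\sqrt c/j\ge\|A\|_1/2$.

In both cases, summing over the flat rectangles proves the claim. ∎

**Proof of Theorem 3.4** Every finite-dimensional normed space has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. Take one for $(\mathcal E,\|\cdot\|_1)$, and let $\boldsymbol\mu\in\mathcal P_d$ be the average of the entrywise absolute values of its vectors. Then $|x_z|\le c\|\mathbf x\|_1\mu_z$ for all $\mathbf x\in\mathcal E$ and all coordinates $z$.

Let $K_0,m_0$ be as in Lemma 4.3, and let $\mathcal S$ be a finite set of unit vectors of $\mathcal E$. Define $A(\mathbf x,z)=x_z/\mu_z$, with rows uniform on $\mathcal S$ and columns drawn from $\boldsymbol\mu$, omitting those of probability zero. This matrix has rank at most $c$, $\|A\|_1=1$ and $|A|\le c$.

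The rows of the resulting $F$ span a space $\mathcal W$ of dimension at most $m_0$, and the average of $\|\mathbf x\|_{\mathcal W}$ over $\mathcal S$ is at least $1/K_0$. Since $\|\mathbf x\|_{\mathcal W}\le1$, at least a fraction $1/(2K_0)$ of $\mathcal S$ has $\|\mathbf x\|_{\mathcal W}\ge1/(2K_0)$.

Start with a $1/(4K_0)$-net $\mathcal S$ of the unit sphere, of size at most $(9K_0)^c$. Remove that fraction and repeat. The net is exhausted after at most $1+2K_0c\log(9K_0)\le c^C$ steps. The sum of the spaces obtained has dimension at most $c^Cm_0$. It is $4K_0$-norming, because each $\|\cdot\|_{\mathcal W}$ is a seminorm bounded by $\|\cdot\|_1$.

It remains to choose the parameters. Let $C_2$ be a large constant.

1. If $\log m\ge C_2\sqrt c\,\log^7c$, choice (ii) gives $K=16$.
2. If $C_2\log^6c\le\log m<C_2\sqrt c\,\log^7c$, use (i) with the largest odd $k\le\min(\sqrt c,\log m/(C_2\log^6c))$. This gives $K\le C\sqrt c\,\log^{13}c/\log m$.
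3. For smaller $m$, use the Kadec–Snobar theorem [6]: every subspace of dimension at most $c$ of a normed space is the range of a projection $\boldsymbol\Pi$ of norm at most $\sqrt c$. The vectors $\boldsymbol\Pi^{\mathrm T}\operatorname{sign}(\mathbf x)/\sqrt c$ show that the row space of $\boldsymbol\Pi$ is $\sqrt c$-norming. ∎

## 5 Unavoidable estimation errors

The matrix $\mathbf M_0$ of Sec. 2.3 is a worst case, up to logarithmic factors. To show this, we use Pisier's inequality in the form given in [10]. For any norm $\|\cdot\|_X$ on $\mathbb R^n$, any $\boldsymbol\psi:\{\pm1\}^c\to\mathbb R^n$ and uniform $\mathbf s\in\{\pm1\}^c$, the linear map $\boldsymbol\psi_{\rm lin}(\boldsymbol\delta)=\mathbb E[\boldsymbol\psi(\mathbf s)\,\mathbf s^{\mathrm T}\boldsymbol\delta]$ satisfies

$$\big(\mathbb E\|\boldsymbol\psi_{\rm lin}(\mathbf s)\|_X^2\big)^{1/2}\le C\log(n+1)\,\big(\mathbb E\|\boldsymbol\psi(\mathbf s)\|_X^2\big)^{1/2}. \tag{6}$$

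**Theorem 5.1** *For $\mathbf M_0$ and the Euclidean norm, $E_*(\varepsilon)\le6\varepsilon$, while every virtual label of dimension $m\ge c$, with any link, has*

$$\operatorname{err}(\mathbf Y,\Gamma,\varepsilon)\ge\kappa\min\left(\frac{\varepsilon\sqrt c}{\log m},\ \frac1{\sqrt c}\right).$$

**Proof** Identify $\mathbf z$ with $\mathbf s=2\mathbf z-\mathbb 1$. The distribution $\mathbf M_0\boldsymbol\eta$ has density $1+\boldsymbol\eta^{\mathrm T}\mathbf s$ with respect to the uniform one. If $\mathbb 1^{\mathrm T}\boldsymbol\delta=0$, Khintchine's inequality gives $\|\mathbf M_0\boldsymbol\delta\|_1=\mathbb E|\boldsymbol\delta^{\mathrm T}\mathbf s|\ge\|\boldsymbol\delta\|/\sqrt2$. By (2) with $\mathbf Y=\mathbf I_d$, we have $E_*(\varepsilon)\le\omega(2\varepsilon)\le4\sqrt2\,\varepsilon$.

Let $\boldsymbol\psi(\mathbf s)=(1,\tilde{\mathbf y}(\mathbf z))$. On the span of these vectors, use the norm whose unit ball is the convex hull of all $\pm\boldsymbol\psi(\mathbf s)$. Write $\bar s=\mathbb 1^{\mathrm T}\mathbf s/c$ and $\mathbf s^\circ=\mathbf s-\bar s\mathbb 1$. Since $\|\boldsymbol\psi_{\rm lin}(\mathbb 1)\|_X\le\sqrt c$ and $\mathbb E\bar s^2=1/c$, inequality (6) gives $\mathbb E\|\boldsymbol\psi_{\rm lin}(\mathbf s^\circ)\|_X\le C\log m$.

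Also, $\bar s^2\le3/4$ with probability greater than $1/2$. By Markov's inequality, some $\mathbf s$ therefore satisfies both $\|\mathbf s^\circ\|\ge\sqrt c/2$ and $\|\boldsymbol\psi_{\rm lin}(\mathbf s^\circ)\|_X\le C_3\log m$, for an absolute constant $C_3$.

Set $\boldsymbol\eta=\mathbb 1/c$ and $\boldsymbol\eta'=\boldsymbol\eta+t\mathbf s^\circ$, where $t=\min(1/(2c),\varepsilon/(C_3\log m))$. Both are in $\mathcal P_c$. By the definition of the norm, $\boldsymbol\psi_{\rm lin}(\boldsymbol\eta'-\boldsymbol\eta)$ is a linear combination of the values of $\boldsymbol\psi$ whose coefficient vector has $\|\boldsymbol\nu\|_1\le\varepsilon$. The first coordinate of this identity reads $\mathbb 1^{\mathrm T}\boldsymbol\nu=0$, and the others read $\mathbf Y\mathbf M_0(\boldsymbol\eta'-\boldsymbol\eta)=\mathbf Y\boldsymbol\nu$. Lemma 3.2 completes the proof. ∎

For $0<\varepsilon\le1/c$, the error thus exceeds $E_*(\varepsilon)$ by a factor at least $\kappa\sqrt c/\log m$. In particular, a constant factor requires $m=\exp(\Omega(\sqrt c))$.

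## 6 Conclusions

A virtual label never needs to encode exponentially many features of the partial label to withstand errors in the mixing matrix. In the worst case over mixing matrices, $\exp(c^{1/2+o(1)})$ components are necessary and sufficient for an error within a constant factor of the optimum. With polynomially many components, the worst-case factor $\sqrt c$ improves by at most a logarithm.

These results concern infinite samples and losses of the form (1), and the construction is not claimed to be computationally efficient. We have not optimized the powers of $\log c$, and we do not know whether they can be removed.

## Appendix: Proof of Lemma 4.1

Write $\Delta=\Delta_n(\mathbf u)$. If $r<L$, take $\mathbf b=\mathbf e=\bar{\mathbf u}$. Then (a) is clear, (b) follows from (3), and the norm in (c) is at most $\mathbb E\|\bar{\mathbf u}\|^4\le8r^2$.

Assume from now on that $r\ge L$, and set $\Lambda=1+r/k$ and $\lambda=\Lambda L$. The vectors $\mathbf b$ and $\mathbf e$ will be the residuals of a linear and a quadratic regression of $\mathbf u$ on itself, with randomly chosen parameters.

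**Step 1: an optimal mixture of regressions.** Let $\theta=(\mathbf g,\mathbf f,\mathbf X)$ consist of an affine map $\mathbf g:\mathbb R^r\to\mathbb R^r$, a polynomial map $\mathbf f:\mathbb R^r\to\mathbb R^r$ of degree at most two, and an $r\times r$ matrix $\mathbf X$. Define

$$J_\theta(\mathbf u)=\|\mathbf u-\mathbf g(\mathbf u)\|^2+L\|\nabla\mathbf g\|^2+\|\mathbf u-\mathbf f(\mathbf u)\|^2+\lambda\|\nabla\mathbf f(\mathbf u)-\mathbf X\|^2+L\|\mathbf X\|^2+\lambda L\|\nabla^2\mathbf f\|^2.$$

For each $\mathbf u$, this is a coercive quadratic function of $\theta$. Hence the functions $\exp(-J_\theta/\Lambda)$ on the finite range of $\mathbf u$, together with zero, form a compact set. Let $q$ maximize $\mathbb E\log q(\mathbf u)$ over its convex hull. No weight is placed on zero, so $q=\sum_\theta\pi(\theta)\exp(-J_\theta/\Lambda)$ for a finitely supported distribution $\pi$.

Put $\varrho(\mathbf u,\theta)=\exp(-J_\theta(\mathbf u)/\Lambda)/q(\mathbf u)$. Differentiating towards any $\theta$ gives $\mathbb E\,\varrho(\mathbf u,\theta)\le1$. Averaging over $\pi$ shows that equality holds on its support.

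Given $\mathbf u$, draw $\theta$ with probability $\pi(\theta)\varrho(\mathbf u,\theta)$. Then $\theta$ has law $\pi$, and the conditional law of $\mathbf u$ has density $\varrho(\cdot,\theta)$. Writing $\mathbb E_\theta$ for conditional expectation, we obtain

$$\mathbb E_\theta\exp\big((J_\theta-J_{\theta'})/\Lambda\big)\le1\quad\text{for all }\theta'. \tag{7}$$

Comparing $q$ with the choice $\theta=0$ also gives

$$\mathbb E\log\varrho\le-\mathbb E\log q\le2r/\Lambda\le2k. \tag{8}$$

**Step 2: the conditional second moments.** Let $\boldsymbol\Sigma_\theta=\mathbb E_\theta\mathbf u\mathbf u^{\mathrm T}$. We claim that

$$\mathbb E\operatorname{tr}(\boldsymbol\Sigma_\theta-4\mathbf I)_+\le3\Delta+12r/L. \tag{9}$$

Let $\mathbf P_\theta$ project onto the eigenvectors of $\boldsymbol\Sigma_\theta$ with eigenvalue above $4$, and let $\chi(\mathbf u,\theta)=\mathbf u^{\mathrm T}\mathbf P_\theta\mathbf u-4\operatorname{tr}\mathbf P_\theta$. The left side of (9) is $\mathbb E\chi$.

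Draw $\theta_1,\dots,\theta_{n-1}$ independently from $\pi$ and independently of $\mathbf u$, and let $\chi^*=\max(0,\chi(\mathbf u,\theta_1),\dots,\chi(\mathbf u,\theta_{n-1}))$. For fixed $\theta_i$, the maximizing index defines a partition into at most $n$ cells, so $\mathbb E\chi^*\le\Delta$. For $x>0$,

$$P(\chi^*>x\mid\mathbf u)\ge\tfrac12\min\big(1,(n-1)\,\pi\{\chi(\mathbf u,\cdot)>x\}\big)\ge\tfrac12P(\chi>x,\ \varrho\le n-1\mid\mathbf u).$$

Integrating in $x$, the event $\varrho\le n-1$ contributes at most $2\Delta$ to $\mathbb E\chi$.

The negative part of $\log\varrho$ has mean at most $\mathbb E\varrho^{-1}=1$. By (8) and Markov's inequality, $P(\varrho>n-1)\le(2k+1)/(kL)\le3/L$. Since $\chi\le4r+(\|\mathbf u\|^2-4r)_+$, this event contributes at most $12r/L+\Delta$, by (3). This proves (9).

**Step 3: optimality conditions.** Fix $\theta$ in the support of $\pi$. All variances below are conditional on $\theta$. For a direction $\dot\theta$, write $J_\theta-J_{\theta+t\dot\theta}=2tU-t^2V$. Expanding (7) to second order at $t=0$ gives

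$$\mathbb E_\theta U=0,\qquad\mathbb E_\theta U^2\le\tfrac\Lambda2\,\mathbb E_\theta V. \tag{10}$$

In particular, $\theta$ minimizes the convex function $\theta'\mapsto\mathbb E_\theta J_{\theta'}$.

Let $\mathbf v=\mathbf u-\mathbb E_\theta\mathbf u$, and choose orthonormal coordinates in which $\mathbf G=\mathbb E_\theta\mathbf v\mathbf v^{\mathrm T}=\operatorname{diag}(s_i)$. Let $\mathbf S=\mathbf G+L\mathbf I=\operatorname{diag}(S_i)$, and define

$$\mathbf b=\mathbf u-\mathbf g(\mathbf u),\qquad\mathbf e=\mathbf u-\mathbf f(\mathbf u),\qquad\boldsymbol\xi=\nabla\mathbf f(\mathbf u)-\mathbf X,\qquad\mathbf w=\mathbf S^{-1/2}\mathbf v.$$

Minimizing in $\mathbf g$, in the constant term of $\mathbf f$ and in $\mathbf X$ gives

$$\mathbf b=L\mathbf S^{-1}\mathbf v,\qquad\mathbb E_\theta\mathbf e=0,\qquad\lambda\,\mathbb E_\theta\boldsymbol\xi=L\mathbf X. \tag{11}$$

Moreover,

$$\mathbb E_\theta\mathbf b\mathbf b^{\mathrm T}\text{ and }\mathbb E_\theta\mathbf e\mathbf e^{\mathrm T}\text{ are each }\preceq\mathbf G\text{ and }\preceq L\mathbf I. \tag{12}$$

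For $\mathbf b$ this follows from (11). For $\mathbf e$, note that the minimization in $(\mathbf f,\mathbf X)$ separates over the output coordinates, in any orthonormal basis. Along a unit vector $\mathbf y$, the best constant predictor costs $\mathbf y^{\mathrm T}\mathbf G\mathbf y$. The predictor $\mathbf y^{\mathrm T}\mathbf u$, with row $\mathbf y^{\mathrm T}$ in $\mathbf X$, costs $L$. Both costs bound $\mathbb E_\theta(\mathbf y^{\mathrm T}\mathbf e)^2$. Since $\mathbb E\mathbf G\preceq\mathbf I$, averaging (12) proves (a).

Next, for any matrix $\mathbf Q$, use (10) in the direction $\dot{\mathbf g}=\mathbf Q\mathbf w$, and in the direction $(\dot{\mathbf f},\dot{\mathbf X})=(\mathbf Q\mathbf w,\mathbf Q\mathbf S^{-1/2})$. Up to constants, $U$ equals $\mathbf b^{\mathrm T}\mathbf Q\mathbf w$ and $\mathbf e^{\mathrm T}\mathbf Q\mathbf w$ respectively, and in both cases $\mathbb E_\theta V=\|\mathbf Q\|^2$. Since $\mathbf b=L\mathbf S^{-1/2}\mathbf w$ and $L\mathbf S^{-1/2}\preceq\sqrt L\,\mathbf I$, for $\mathbf a\in\{\mathbf b,\mathbf e\}$ we obtain

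$$\operatorname{Var}(\mathbf a^{\mathrm T}\mathbf Q\mathbf w)\le\Lambda\|\mathbf Q\|^2,\qquad\operatorname{Var}(\mathbf a^{\mathrm T}\mathbf Q\mathbf b)\le\Lambda L\|\mathbf Q\|^2. \tag{13}$$

By Cauchy–Schwarz, every scalar $\zeta$ with $\mathbb E_\theta\zeta=0$ then satisfies

$$\|\mathbb E_\theta\,\zeta\,\mathbf a\otimes\mathbf w\|^2\le\Lambda\,\mathbb E_\theta\zeta^2,\qquad\|\mathbb E_\theta\,\zeta\,\mathbf a\otimes\mathbf b\|^2\le\Lambda L\,\mathbb E_\theta\zeta^2. \tag{14}$$

**Step 4: the residuals are close to $\mathbf u$.** Write $\mathbf f(\mathbf u)=\mathbf f_0+\mathbf B\mathbf v+\frac12\mathbf W(\mathbf v,\mathbf v)$, where $\mathbf W(\mathbf v,\mathbf v)_a=\sum_{i,j}W_{aij}v_iv_j$ and $W_{aij}=W_{aji}$. Let $\mathbf f^\circ=\mathbf f-\mathbb E_\theta\mathbf f=\mathbf v-\mathbf e$. The first part of (10), in the direction $(\dot{\mathbf f},\dot{\mathbf X})=(\mathbf f^\circ,\mathbf X)$, gives

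$$\Omega:=\mathbb E_\theta\,\mathbf v^{\mathrm T}\mathbf f^\circ=\mathbb E_\theta\|\mathbf f^\circ\|^2+\lambda\,\mathbb E_\theta\|\boldsymbol\xi\|^2+L\|\mathbf X\|^2+\lambda L\|\mathbf W\|^2. \tag{15}$$

By Cauchy–Schwarz, $\Omega\le\operatorname{tr}\mathbf G$. Since $\mathbb E_\theta\|\boldsymbol\xi\|^2=\|\mathbf B-\mathbf X\|^2+\sum W_{aij}^2s_i$ and $\lambda\ge L$, we also have

$$\|\mathbf B\|^2\le2\Omega/L,\qquad\sum_{a,i,j}W_{aij}^2S_i\le\Omega/\lambda.$$

Because $\mathbb E_\theta\mathbf b=0$,

$$\Omega=\mathbb E_\theta(\mathbf v-\mathbf b)^{\mathrm T}\mathbf f^\circ+\mathbb E_\theta\,\mathbf b^{\mathrm T}\mathbf B\mathbf v+\tfrac12\mathbb E_\theta\,\mathbf b^{\mathrm T}\mathbf W(\mathbf v,\mathbf v).$$

Put $D=\sum_i\min(s_i,s_i^2/L)$. We bound the three terms in turn.

- Since $\mathbb E_\theta\|\mathbf v-\mathbf b\|^2=\sum_is_i^3/S_i^2\le D$, the first is at most $\sqrt{D\Omega}$.
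- The second is at most $\|\mathbf B\|\,\|L\mathbf S^{-1}\mathbf G\|\le\sqrt{2D\Omega}$.
- For the third, (14) with $\zeta=v_j$ gives
$$\mathbb E_\theta\,\mathbf b^{\mathrm T}\mathbf W(\mathbf v,\mathbf v)=\sum_{a,i,j}W_{aij}\sqrt{S_i}\ \mathbb E_\theta[v_jb_aw_i]\le\sqrt{\Omega/\lambda}\,\sqrt{\Lambda\operatorname{tr}\mathbf G}.$$

Therefore $\mathbb E_\theta\|\mathbf v-\mathbf e\|^2\le\Omega\le C(D+\operatorname{tr}\mathbf G/L)$.

Now $\min(s,s^2/L)\le2(s-4)_++8s/L$ and $\mathbf G\preceq\boldsymbol\Sigma_\theta$. Also, $\|\mathbb E_\theta\mathbf u\|^2$ is at most the largest eigenvalue of $\boldsymbol\Sigma_\theta$, hence at most $4+\operatorname{tr}(\boldsymbol\Sigma_\theta-4\mathbf I)_+$. It follows that

$$\mathbb E_\theta\|\mathbf u-\mathbf b\|^2+\mathbb E_\theta\|\mathbf u-\mathbf e\|^2\le C\big(1+\operatorname{tr}(\boldsymbol\Sigma_\theta-4\mathbf I)_++\operatorname{tr}\boldsymbol\Sigma_\theta/L\big).$$

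Averaging, and using (9) and $r\ge L$, proves (b).

**Step 5: the fourth moments.** Let $\mathbf Z=(Z_{aij})$ be symmetric in $i,j$. Since $\mathbf b$ is affine in $\mathbf u$, we may use (10) in the direction

$$\dot{\mathbf f}=\tfrac12\big(\mathbf Z(\mathbf b,\mathbf b)-\mathbb E_\theta\mathbf Z(\mathbf b,\mathbf b)\big),\qquad\text{for which}\quad(\nabla\dot{\mathbf f})_{aj}=\frac L{S_j}\sum_iZ_{aij}b_i.$$

Here $U=\mathbf e^{\mathrm T}\dot{\mathbf f}-\lambda\langle\boldsymbol\xi,\nabla\dot{\mathbf f}\rangle$ plus a constant. By (13),

$$\mathbb E_\theta V=\mathbb E_\theta\|\dot{\mathbf f}\|^2+\lambda\sum_{a,i,j}Z_{aij}^2\frac{L^4}{S_iS_j^2}\le(\Lambda L/4+\lambda L)\|\mathbf Z\|^2\le2\lambda L\|\mathbf Z\|^2.$$

Thus $\mathbb E_\theta U^2\le\Lambda^2L^2\|\mathbf Z\|^2$. For each coordinate $l$, (12) now gives $|\mathbb E_\theta\,e_lU|\le\Lambda L^{3/2}\|\mathbf Z\|$.

Apply this with $\mathbf Z=\mathbf Z_l:=\mathbb E_\theta[e_l\,\mathbf e\otimes(\mathbf b\otimes\mathbf b-\mathbb E_\theta\,\mathbf b\otimes\mathbf b)]$. The constant in $U$ drops out because $\mathbb E_\theta e_l=0$, and $\mathbb E_\theta[e_l\,\mathbf e^{\mathrm T}\dot{\mathbf f}]=\|\mathbf Z_l\|^2/2$. Using Cauchy–Schwarz and $L/S_j\le1$ on the remaining term,

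$$\tfrac12\|\mathbf Z_l\|\le\Lambda L^{3/2}+\lambda\rho_l,\qquad\rho_l^2=\sum_{a,i,j}\big(\mathbb E_\theta\,\xi_{aj}e_lb_i\big)^2. \tag{16}$$

To sum over $l$, split each $\xi_{aj}$ into its mean and a centered part. We use (14) for the centered part, and for the mean the bound $\|\mathbb E_\theta\,\mathbf e\otimes\mathbf b\|^2\le L^2r$, which follows from (12). Together with (11) and (15), this gives

$$\lambda^2\sum_l\rho_l^2\le2\lambda^2\Lambda L\,\mathbb E_\theta\|\boldsymbol\xi\|^2+2L^2r\,\|\lambda\mathbb E_\theta\boldsymbol\xi\|^2\le2(\Lambda^2L^2+L^3r)\,\Omega. \tag{17}$$

The tensor $\mathbb E_\theta\,\mathbf e\otimes\mathbf e\otimes\mathbf b\otimes\mathbf b$ is the sum of the tensor with slices $\mathbf Z_l$ and of $(\mathbb E_\theta\,\mathbf e\otimes\mathbf e)\otimes(\mathbb E_\theta\,\mathbf b\otimes\mathbf b)$. The latter has squared norm at most $L^4r^2$, by (12). From (16), (17) and $\Omega\le\operatorname{tr}\mathbf G$,

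$$\|\mathbb E_\theta\,\mathbf e\otimes\mathbf e\otimes\mathbf b\otimes\mathbf b\|^2\le CL^4(\Lambda^2+r)(r+\operatorname{tr}\mathbf G).$$

Finally, average over $\theta$, using convexity of the squared norm, $\mathbb E\operatorname{tr}\mathbf G\le r$ and $\Lambda=1+r/k$. This proves (c). ∎
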